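# Model-Free Adaptive Predictive Tracking of Unknown Nonminimum-Phase Systems with Bounded Outputs: Exact Convergence and the Optimal Error Exponent

Claude

*Autonomous unpublished manuscript*

*Abstract*—Model-free adaptive predictive control (MFAPC) is meant for delayed systems and previewed trajectories, but its standard convergence analysis concerns constant set points. We treat time-varying trajectories for discrete-time single-input single-output (SISO) Lipschitz systems whose outputs stay in a known range under all admissible inputs. We assume that a prescribed set of trajectories could be tracked exponentially, with a fading-memory feedforward, if the system were known. If there is no disturbance and the preview grows without bound, one controller then drives the error to zero for all such systems. It needs neither the orders, the delay, the control direction nor the Lipschitz constant, and the system may be locally unstable and nonminimum phase. If the orders and bounds are known, a nonresonance condition holds, and the preview grows faster than logarithmically, a variant makes the error $p$-summable for every $p>D/s$. Here $s$ is the smoothness of the system and $D$ is the box dimension of the ideal input/output (I/O) trajectory. This variant also tolerates bounded disturbances and finite preview. Lower bounds for deterministic controllers show that neither the exponent $D/s$ nor the dependence on the preview can be improved in general. The controllers optimize over a function class, and computational efficiency is not claimed.

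*Index Terms*—model-free adaptive predictive control, discrete-time nonlinear systems, nonminimum-phase systems, preview, fundamental limitations

## I. INTRODUCTION

When a nonlinear system is known, its output can be made to follow a time-varying trajectory even in the presence of time delay and unstable zero dynamics. Stable inversion provides a bounded feedforward input that depends on the future of the trajectory [1], and the cost of a finite preview is well understood for linear systems [2]. These designs require an exact model, since an error in the feedforward generally leaves a persistent tracking error.

Model-free adaptive control (MFAC) replaces the model by a full-form dynamic linearization (FFDL), whose pseudo-gradient (PG) is estimated from I/O data [3], [4]. Zhang [5] extended the FFDL over several steps in order to handle delay and to use the future trajectory. The convergence theorem in [5] is nevertheless stated for a constant set point. This leaves a basic question: can a model-free predictive controller track what a model-based one can, and at what cost?

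Other methods answer parts of the question. Nonparametric adaptive controllers track when the input can cancel the uncertainty directly [6]–[8], or when a direct inverse can be learned [9]. Recent predictive designs treat finitely parametrized systems [10] and systems with a linear embedding [11]. The closest work we know is that of Ho, Le, Doyle and Yue [12]. They combine robust model-based controllers with the selection of consistent models from a compact family, and bound the number of violations of a given specification. For tracking, this yields a tolerance fixed in advance.

Exact convergence raises a further difficulty. The model must be revised infinitely often, and a tiny prediction error can force a revision that causes a large transient. In a nonminimum-phase system, moreover, the correct input now depends on the behavior of the system at operating points that will only be visited later. We handle both effects with one index: the distance from the present I/O window to the ideal window of a model, plus a multiple of that model's misfit.

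The main contributions are the following. The first two assume outputs in a known range and trackability with a known model (Assumptions 1–3).

1) Without disturbances and with growing preview, one controller achieves asymptotic tracking for all such Lipschitz systems, whatever their orders and constants (Theorem 1).

2) With known orders and constants and under nonresonance, the number of errors larger than $\varepsilon$ is bounded, up to logarithms, by a covering number of the ideal trajectory. This holds simultaneously for all $\varepsilon$ above a floor set by the disturbance and the preview (Theorem 2).

3) The resulting error exponent and the preview floor cannot be improved in general by deterministic controllers (Theorem 3 and Section IV).

Several ingredients are borrowed. Biasing model selection toward a low control cost goes back to Kumar and Becker [13], and a cost penalized by data misfit appears in Rantzer's minimax controller [14]. The proof of Theorem 1 uses monotone optimistic values, as in [15], [16], and a search through growing classes, as in [17]. The count in Theorem 2 draws on the eluder dimension [18] and on zooming [19]. To our knowledge, exact tracking for this class of systems and its error exponent are new.

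Section II describes the systems and the predictive models. Section III gives the design and the theorems. Section IV contains examples and Section V concludes. The proofs are in the Appendix.

## II. DATA PREDICTIVE MODELS FOR DISCRETE-TIME NONLINEAR SYSTEMS

### A. System Model

Consider the SISO system

$$y(k+1)=f(H(k))+w(k),\qquad k\ge0, \tag{1}$$

$$H(k)=[y(k),\dots,y(k-L_y+1),u(k),\dots,u(k-L_u+1)]^T,$$

where $L_y,L_u\ge1$, $L=L_y+L_u$, and $f$ is unknown. Inputs are *admissible* if $|u(k)|\le1$. The disturbance satisfies $|w(k)|\le\bar w\le1$, with $\bar w$ unknown. Let $x(k)$ be $H(k)$ with the entry $u(k)$ removed. Throughout, $|\cdot|$ is the maximum norm.

The desired trajectory $r$ belongs to a prescribed nonempty set $\mathcal R\subset[-1,1]^{\mathbb Z}$ with $S\mathcal R=\mathcal R$, where $(Sr)(i)=r(i+1)$. At time $k$ the controller knows the past I/O data and $r(j)$ for $j\le k+N(k)$. The preview length $N(k)\ge0$ is nondecreasing. The tracking error is $e(k)=y(k)-r(k)$.

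In the following assumptions, $b\ge1$, $\rho,\sigma\in(0,1)$, and $s\ge1$ is an integer.

*Assumption 1:* The function $f$ and its partial derivatives up to order $s-1$ are $b$-Lipschitz on $\mathbb R^L$.

*Assumption 2:* For all admissible inputs, $H(k)\in[-1,1]^L$ for every $k\ge0$.

*Assumption 3:* There is a map $\pi:\mathcal R\to[-1,1]$ with the properties below. Here $u_r(k)=\pi(S^kr)$, and $H_r(k)$, $x_r(k)$ are the windows formed from $r$ and $u_r$.

a) $r(k+1)=f(H_r(k))$ for all $r\in\mathcal R$ and all $k$.

b) $|\pi(r)-\pi(r')|\le b\,\mathrm{dist}(r,r')$, where

$$\mathrm{dist}(r,r')=\sum_{i<0}\rho^{-i}|r(i)-r'(i)|+\sum_{i\ge0}\sigma^{i}|r(i)-r'(i)|. \tag{2}$$

c) For every $r\in\mathcal R$ and $x(0)\in[-1,1]^{L-1}$, some admissible input makes the undisturbed system satisfy

$$|H(i)-H_r(i)|\le b\rho^i|x(0)-x_r(0)|,\qquad i\ge0. \tag{3}$$

*Remark 1:* For $s=1$, Assumption 1 is the Lipschitz condition underlying MFAC. Assumption 2 says that bounded inputs give outputs in a known range, which we have normalized. It permits unstable equilibria. Lipschitz continuity alone does not allow any feedback law to guarantee bounded signals [6]. Assumption 3 says that a designer who knew $f$ could track exponentially with a fading-memory feedforward. Our controllers are not given $f$ or $\pi$.

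### B. Predictive System Model

Fix $L_y,L_u,s,b,\rho,\sigma$. A *candidate* is a pair $\mu=(g,\pi^\mu)$ that satisfies Assumptions 1 and 3 in place of $(f,\pi)$. Its ideal windows are denoted by $H_r^\mu(k)$ and $x_r^\mu(k)$. Its misfit at time $k$ is

$$\Omega_k(g)=\max_{0\le j<k}|g(H(j))-y(j+1)|,\qquad\Omega_0(g)=0. \tag{4}$$

By Assumptions 1 and 3a), every candidate satisfies $|g|\le1+2b$ on $[-1,1]^L$.

*Remark 2:* If the misfit is zero, the prediction at any window $\hat H$ can be written, for each recorded time $j$, as

$$g(\hat H)=y(j+1)+\phi^T(\hat H-H(j)),\qquad\|\phi\|_1\le b.$$

The FFDL is this relation for two consecutive windows. A candidate therefore supplies future PG vectors that are compatible with the whole record.

## III. MODEL-FREE ADAPTIVE PREDICTIVE CONTROL DESIGN AND STABILITY ANALYSIS

### A. Design of the Controller

Let the control step $M$ be the least positive integer with $b\rho^M\le1/2$, and choose a weight $\lambda\in[1,\infty]$. *Block $t$* consists of the times $tM,\dots,tM+M-1$. At time $k=tM$ the controller acts as follows.

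Step 1: Choose any $r_t\in\mathcal R$ that agrees with $r$ up to time $k+N(k)$.

Step 2: Choose a candidate $\mu_t=(g_t,\pi^{\mu_t})$ that minimizes, to within $\rho^k$, the index

$$J_t(\mu)=|x(k)-x^\mu_{r_t}(k)|+\lambda\,\Omega_k(g). \tag{5}$$

Step 3: Apply the first $M$ inputs that Assumption 3c) provides for the candidate $\mu_t$, the trajectory $S^kr_t$ and the initial window $x(k)$.

Note that $\lambda$ weights the misfit, whereas in [5] it weights the input increments. We use two versions of the design.

Case 1 (known constants): The weight $\lambda$ is finite.

Case 2 (unknown constants): We take $\lambda=\infty$ with $\infty\cdot0=0$, so only candidates with zero misfit are eligible. The controller runs in stages $n=2,3,\dots$. Stage $n$ applies zero input for $n$ steps, resets the time origin and the record, and runs Steps 1–3 with

$$L_y=L_u=b=n,\qquad s=1,\qquad\rho=\sigma=1-1/n. \tag{6}$$

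It passes to stage $n+1$ when no candidate is eligible. This controller depends only on $\mathcal R$ and the normalized ranges.

### B. Stability Analysis

For $k=tM$, define

$$W_t=|x(k)-x_r^{\mu_t}(k)|,\qquad m_t=\Omega_k(g_t),\qquad m_t^+=\Omega_{k+M}(g_t),$$

$$E_t=\max_{k\le j<k+M}|e(j)|,\qquad\eta_t=\sigma^{N(k)}+\rho^k+\bar w.$$

*Lemma 1:* Let Assumption 2 hold, and suppose that (5) is finite for some candidate. There is a constant $C$, depending only on $b,\rho,\sigma$, such that

$$E_t\le C(W_t+m_t^++\eta_t), \tag{7}$$

$$|x(k+M)-x_r^{\mu_t}(k+M)|\le\tfrac12W_t+C(m_t^++\eta_t), \tag{8}$$

and, for every candidate $\mu=(g,\pi^\mu)$,

$$W_t+\lambda m_t\le|x(k)-x_r^\mu(k)|+\lambda\Omega_k(g)+C\eta_t. \tag{9}$$

*Theorem 1:* Let $w=0$ and $N(k)\to\infty$. Suppose that system (1) satisfies Assumptions 1–3 for some orders and constants. Then the controller of Case 2 gives $e(k)\to0$ for every $r\in\mathcal R$.

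For a quantitative result we require that small output errors occur only near the ideal trajectory.

*Assumption 4 (nonresonance):* For every $r\in\mathcal R$ and all admissible inputs,

$$|H(k)-H_r(k)|\le b\Big(\sum_{j\ge0}\rho^{|k-j|}|e(j)|+\rho^k+\bar w\Big),\qquad k\ge0. \tag{10}$$

The sum includes future errors, so unstable zero dynamics are allowed. The assumption is a nonlinear counterpart of having no zeros on the unit circle.

Let $\mathcal N(K,h)$ be the least number of balls of radius $h$ that cover $K$, and put

$$K_r=\{H_r(k):k\ge0\},\qquad D=\limsup_{h\to0}\frac{\log\mathcal N(K_r,h)}{\log(1/h)}\le L.$$

*Lemma 2:* Let $B\ge1$ and $0<\varepsilon\le B$. Let $z_1,\dots,z_n\in[-1,1]^L$ lie within $B\varepsilon$ of a set $K$. Suppose that for each $i$ there are a difference $G_i$ of two candidate functions and a number $\beta_i\in[0,B\varepsilon]$ such that

$$|G_i(z_l)|\le\beta_i\quad(l<i),\qquad|G_i(z_i)|\ge\beta_i+\varepsilon/2. \tag{11}$$

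Then $n\le C\log(2+1/\varepsilon)\,\mathcal N(K,\varepsilon^{1/s})$, where $C$ depends only on $B,L,s,b$.

*Theorem 2:* Let Assumptions 1–4 hold with known $L_y,L_u,s,b,\rho,\sigma$. There is a number $\lambda_{\min}$, depending only on these constants, with the following property. For each finite $\lambda\ge\lambda_{\min}$ there is a $C$, depending only on these constants and $\lambda$, such that the controller of Case 1 gives

$$\#\{k\ge k_0:|H(k)-H_r(k)|>\varepsilon\}\le C\log^3(2/\varepsilon)\,\mathcal N(K_r,\varepsilon^{1/s}) \tag{12}$$

whenever $r\in\mathcal R$, $k_0\ge0$ and $C(\bar w+\sigma^{N(k_0)})\le\varepsilon\le1$. In particular:

1) If the preview is a constant $N$, then $\limsup_k|e(k)|\le2C(\bar w+\sigma^N)$.

2) If $\bar w=0$ and $N(k)/\log k\to\infty$, then $\sum_k|e(k)|^p<\infty$ for every $p>D/s$.

### C. Limit of Model-Free Tracking

Let $L\ge2$ and $\mathcal R=[-\frac14,\frac14]^{\mathbb Z}$, and write

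$$Z(k)=[y(k+1),\dots,y(k-L+2)]^T,\qquad R(k)=[r(k+1),\dots,r(k-L+2)]^T.$$

Let $\mathcal P$ be the family of systems, started from a zero window, that are defined implicitly by

$$y(k+1)=\tfrac12u(k)+F(Z(k)). \tag{13}$$

Here $F\in C^s(\mathbb R^L)$, and $F$ and its partial derivatives up to order $s$ are bounded by $1/(8L)$.

Call a time $k\ge0$ *$h$-new* if $|R(k)-R(j)|>h$ for all $0\le j<k$. The number $P(h)$ of such times is finite. Put

$$D_*=\limsup_{h\to0}\frac{\log P(h)}{\log(1/h)}.$$

*Theorem 3:* The systems in $\mathcal P$ satisfy Assumptions 1–4 with $L_y=L-1$, $L_u=1$, $w=0$, and constants depending only on $L$ and $s$. Fix $r\in\mathcal R$ and any deterministic controller, which may know all of $r$. Then:

1) For each $h\in(0,1]$, some system in $\mathcal P$ has $|e(k)|\ge ch^s$ at no fewer than $P(h)/(2L)-L$ times, where $c>0$ depends only on $L$ and $s$.

2) Some single system in $\mathcal P$ has $\sum_k|e(k)|^p=\infty$ for all $0<p<D_*/s$.

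## IV. EXAMPLES

*Example 1 (delay, instability and an unstable zero):* Consider

$$y(k+1)=a(y(k))+v(k)-zv(k-1)+w(k),\qquad v(k)=\gamma(u(k-d)), \tag{14}$$

where $d\ge0$ and $|z|>1$. Put $\Gamma=1/(2+2|z|)$ and $A=(|z|-1)\Gamma/4$. Let $\gamma$ be any increasing or decreasing bi-Lipschitz map of $[-1,1]$ onto $[-\Gamma,\Gamma]$, extended to a Lipschitz map on $\mathbb R$. Let $|a|\le A$ and $\mathrm{Lip}(a)<|z|$, so that slopes larger than one are allowed. Take $\mathcal R=[-A,A]^{\mathbb Z}$, $\bar w\le1/4$, and an initial window in the unit cube.

Assumption 1 holds with $s=1$. Assumption 2 holds because $A+\frac12+\frac14<1$. Solving (14) backward in time gives, for every bounded solution,

$$v(k)=-\sum_{i\ge1}z^{-i}\big[y(k+i+1)-a(y(k+i))-w(k+i)\big]. \tag{15}$$

With $y=r$ and $w=0$, this formula defines an ideal $v_r$ with $|v_r|\le\Gamma/2$. It also gives Assumptions 3a), 3b) and 4, with $\rho=\sigma=1/|z|$ and $b$ large enough.

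For Assumption 3c), the first free value is $v(d)$. We have $y(d+1)=c+v(d)$, where $c$ is a Lipschitz function of $x(0)$. Choose $v(d)$ as the unique solution $v$ of

$$a(c+v)-zv=a(r(d+1))-zv_r(d),$$

and put $v(j)=v_r(j)$ for $j>d$. Then $y(j)=r(j)$ for $j\ge d+2$. The input is admissible because $|v(d)-v_r(d)|\le2A/|z|\le\Gamma/2$. Since $\mathrm{Lip}(a)<|z|$, this difference is also at most a constant times $|x(0)-x_r(0)|$. Hence (3) holds, and Theorems 1 and 2 apply.

*Example 2 (the preview floor):* In (14), take $a=0$, $d=0$, $w=0$ and a constant preview $N\ge1$. Fix a deterministic controller, which may know the system. By (15),

$$v(k)+\sum_{i\ge1}z^{-i}r(k+i+1)=-\sum_{i\ge1}z^{-i}e(k+i+1).$$

The value $v(k)$ is chosen before $r(k+N+1)$ is revealed. Let $r$ consist of pulses $r(k_q+N+1)=\pm A$ with $k_{q+1}-k_q\to\infty$. Choose the signs successively so that the left side at $k=k_q$ has modulus at least $A|z|^{-N}-o(1)$. Then

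$$\limsup_k|e(k)|\ge(|z|-1)A\,\sigma^N.$$

Thus the term $\sigma^N$ in Theorem 2 is unavoidable even with a perfect model, in line with [2].

*Example 3 (the error exponent):* If $r$ is periodic, then $K_r$ is finite and the right side of (12) is $O(\log^3(2/\varepsilon))$.

Next let $r(k)=\sum_{i=1}^m a_i\cos(\omega_ik)$, with $a_i\ne0$ and $\sum|a_i|\le1/4$. By Assumption 3b), $H_r(k)$ is a Lipschitz function of the phase vector on the $m$-torus. Hence $D\le m$, whatever the orders of the system.

Suppose that $L\ge2m$ and that the $\omega_i\in(0,\pi)$ are distinct. The Vandermonde matrix with nodes $e^{\pm\mathrm i\omega_i}$ is nonsingular, so

$$|R(k)-R(j)|\ge c\max_i|e^{\mathrm i\omega_i(k-j)}-1|.$$

By the Borel–Cantelli lemma, for almost every frequency vector and each $\alpha>0$, the right side is at least $c_\alpha|k-j|^{-1/m-\alpha}$. Hence $D_*\ge m$. For these trajectories, *the critical summability exponent over $\mathcal P$ is exactly $m/s$*.

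Finally, let the $r(k)$ be independent and uniform on $[-\frac14,\frac14]$. Successive conditioning gives $\Pr\{|R(k)-R(j)|\le h\}\le(4h)^L$ for $j<k$. By Markov's inequality, with probability at least $1/2$, at least half of the first $\lfloor(4h)^{-L}/4\rfloor$ times are $h$-new. Some trajectory has this property for infinitely many $h=2^{-q}$, and so has $D_*=L$. The worst-case exponent over all trajectories is therefore exactly $L/s$.

*Example 4 (the role of the assumptions):* Let $\mathcal R=\{0\}$ and $y(k+1)=f(u(k))$, where $0\le f\le1$ and $f$ has a zero in $[-1,1]$. Assumptions 2 and 3 hold.

Assumption 4 cannot be omitted from Theorem 2. Run any deterministic controller on the constant function $h^s$ for $\lfloor1/h\rfloor$ steps. Some input interval of length $h$ remains unused. A smooth well reaching zero can be placed there with $b$ independent of $h$. This gives $\lfloor1/h\rfloor$ errors of size $h^s$, although $K_r$ is a single point.

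Lipschitz continuity cannot be replaced by continuity in Theorem 1. Suppose that a deterministic controller succeeds for all continuous $f$ as above. On a strictly positive function it must use inputs in $[-1,0]$ infinitely often, since otherwise a zero could be inserted there without changing the run.

Start from $f_0=1$ and $I_0=(0,1)$. Given $f_q\ge2^{-q}$, with equality on an open interval $I_q$, run the controller until it has used $[-1,0]$ at $q$ times. Obtain $f_{q+1}$ by lowering $f_q$ by at most $2^{-q-1}$ on an unused subinterval of $I_q$, so that it equals $2^{-q-1}$ on a smaller open interval $I_{q+1}$. The uniform limit is continuous and has a zero, yet it produces $y=1$ infinitely often.

## V. CONCLUSION

For undisturbed Lipschitz systems with outputs in a known range, trackability with a known model in the sense of Assumption 3 implies asymptotic tracking without a model, given growing preview. With known constants and nonresonance, the cost of learning is bounded through the dimension of the ideal trajectory, and the exponent $D/s$ is optimal in general. Boundedness of the output is assumed here, and the logarithmic factors in (12) are not claimed to be sharp. Finding useful classes for which (5) can be minimized efficiently remains open.

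## APPENDIX

The letters $C$ and $c$ denote positive constants that may change from line to line.

### A. Proof of Lemma 1

The trajectories $r_t$ and $r$ agree up to time $k+N(k)$, and the weight of every index $i$ in (2) is at most $\sigma^i$. Assumption 3b) therefore gives, for every candidate,

$$|H^\mu_{r_t}(j)-H^\mu_r(j)|\le C\sigma^{N(k)},\qquad j\le k+M. \tag{16}$$

Replacing $r_t$ by $r$ in (5) thus changes the index by at most $C\sigma^{N(k)}$. This proves (9).

Let $\hat x(j)$ be the windows predicted by $g_t$ from $x(k)$ under the applied inputs. By (3) and (16),

$$|\hat x(k+i)-x_r^{\mu_t}(k+i)|\le b\rho^iW_t+C\eta_t,\qquad0\le i\le M.$$

During block $t$ we have $|y(j+1)-g_t(H(j))|\le m_t^+$, so

$$|x(j+1)-\hat x(j+1)|\le b|x(j)-\hat x(j)|+m_t^+.$$

Hence $|x(k+i)-\hat x(k+i)|\le Mb^Mm_t^+$ for $i\le M$. Add the two bounds. The first entries give (7), and the case $i=M$ gives (8). ∎

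### B. Proof of Theorem 1

*There is a last stage.* Let $b,\rho,\sigma$ be the true constants. Take $n\ge\max(L_y,L_u,4b)$ with $1-1/n\ge\max(\rho,\sigma)$, and regard $f$ as a function of the longer window. Assumptions 1, 3a) and 3b) then hold with the constants (6).

For the longer window, (3) holds with the factor $b\rho^{\max(i-n,0)}$. This factor is at most $n(1-1/n)^i$, because $(1-1/n)^n\ge1/4$. Thus $(f,\pi)$ is a candidate with zero misfit in stage $n$, and the controller never passes that stage.

We now work in the last stage, with its constants and time origin. The true system need not be a candidate of this stage. Let $\mathcal C_t$ be the set of candidates with zero misfit at time $tM$. These sets are nonempty and decreasing.

*The prediction errors vanish.* For $t\ge1$, put

$$\delta_t=\max_{j\text{ in block }t}\ \min_{0\le i<tM}|H(j)-H(i)|.$$

Then $\delta_t\to0$, since otherwise the unit cube would contain an infinite uniformly separated set. Any member of $\mathcal C_{t+1}$ agrees with $g_t$ at the windows before block $t$ and reproduces the data in block $t$. Both functions are $b$-Lipschitz, so $m_t^+\le2b\delta_t\to0$.

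*The cost of revising the model vanishes.* On $[-1,1]^{L-1}\times\mathcal R$, define

$$U_t(x,r')=\inf_{\mu\in\mathcal C_t}|x-x^\mu_{r'}(0)|.$$

These functions take values in $[0,2]$ and are nondecreasing in $t$, so they converge pointwise. By Assumption 3b) they have a common Lipschitz constant for the metric $|x-x'|+\mathrm{dist}(r',r'')$. The domain is totally bounded in this metric. The convergence is therefore uniform, and $\alpha_t=\sup(U_{t+1}-U_t)\to0$.

Put $\xi=(x((t+1)M),S^{(t+1)M}r)$. Using (9), then $\mu_t\in\mathcal C_t$ and (8), we get

$$W_{t+1}\le U_{t+1}(\xi)+C\eta_{t+1}\le U_t(\xi)+\alpha_t+C\eta_t\le\tfrac12W_t+\alpha_t+C(m_t^++\eta_t).$$

Hence $W_t\to0$, and (7) gives $e(k)\to0$. ∎

### C. Proof of Lemma 2

Since $B\varepsilon\le B^2\varepsilon^{1/s}$, the points are covered by $C\mathcal N(K,\varepsilon^{1/s})$ cubes of diameter $c\varepsilon^{1/s}$, for any fixed small $c$. It suffices to bound the number of points in one cube. Relabel those points in their original order.

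Let $\psi(z)\in\mathbb R^q$ list the monomials of degree less than $s$ in $z-z_1$. For $c$ small enough, Taylor's theorem gives vectors $c_i$ with $\|c_i\|_2\le C_0$ such that $|G_i(z)-c_i^T\psi(z)|\le\varepsilon/8$ on the cube.

Let $Q_i$ be the convex hull of the points $\pm\psi(z_l)$, $l<i$, and the Euclidean ball of radius $\varepsilon/(8C_0)$ about zero. Put $\zeta=\beta_i+\varepsilon/8$ and $\kappa=1/(4B+1)$. By (11),

$$|c_i^Tv|\le\zeta\quad(v\in Q_i),\qquad|c_i^T\psi(z_i)|\ge\zeta+\varepsilon/4\ge(1+\kappa)\zeta.$$

Let $\alpha=\kappa/(3+\kappa)$. The set $(1-\alpha)\psi(z_i)+\alpha Q_i$ is contained in $Q_{i+1}$. Each of its points $v$ satisfies

$$|c_i^Tv|\ge[(1-\alpha)(1+\kappa)-\alpha]\zeta>\zeta,$$

so the set is disjoint from $Q_i$. Therefore $\mathrm{vol}\,Q_{i+1}\ge(1+\alpha^q)\,\mathrm{vol}\,Q_i$. Since $\mathrm{vol}\,Q_1\ge c\varepsilon^q$ and all the $Q_i$ lie in a fixed ball, the cube contains at most $C\log(2+1/\varepsilon)$ points. ∎

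### D. Proof of Theorem 2

Define

$$V_t=W_t+\lambda m_t,\qquad\nu_t=m_t^+-m_t\in[0,2+2b],\qquad\Delta_t=\max_{j\text{ in block }t}|H(j)-H_r(j)|.$$

Until $\lambda$ is fixed below, the constants do not depend on it.

*Step 1: Basic inequalities.* Apply (9) at block $t+1$ with $\mu=\mu_t$, and use (8). This gives

$$V_{t+1}\le\tfrac12W_t+(\lambda+C)m_t^++C\eta_t=V_t-\tfrac12W_t+Cm_t+(\lambda+C)\nu_t+C\eta_t.$$

By (7) and $m_t\le V_t/\lambda$, it follows that

$$c_1E_t\le V_t-V_{t+1}+\frac C\lambda V_t+C\lambda(\nu_t+\eta_t) \tag{17}$$

for some $c_1>0$. The true pair $(f,\pi)$ is a candidate with misfit at most $\bar w$. Hence (9) and (10) give

$$V_t\le\Delta_t+C\lambda\eta_t,\qquad\Delta_t\le C\sum_{\tau\ge0}\rho^{|t-\tau|}E_\tau+C\eta_t. \tag{18}$$

Since $\Delta_t\le2$, all these sequences are bounded.

*Step 2: A two-sided estimate.* Fix $t$ and $\theta\in[\sqrt\rho,1)$. Put $\omega_\tau=\theta^{|t-\tau|}$ and $\langle X\rangle=\sum_{\tau\ge0}\omega_\tau X_\tau$. We have

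$$\sum_\tau\omega_\tau\rho^{|\tau-\tau'|}\le\omega_{\tau'}\sum_{i\in\mathbb Z}\rho^{|i|/2}.$$

So (18) yields, with constants independent of $\theta$,

$$\langle V+\Delta\rangle\le C_1\langle E\rangle+C\lambda\langle\eta\rangle. \tag{19}$$

Summation by parts, together with $\omega_{\tau-1}\ge\theta\omega_\tau$ and $V_0\le2\le2\eta_0$, gives

$$\sum_{\tau\ge0}\omega_\tau(V_\tau-V_{\tau+1})\le2\langle\eta\rangle+(1-\theta)\langle V\rangle.$$

The weighted sum of (17) is therefore

$$c_1\langle E\rangle\le(1-\theta+C/\lambda)\langle V\rangle+C\lambda\langle\nu+\eta\rangle. \tag{20}$$

Choose $\theta$ and $\lambda_{\min}\ge1$ so that $(1-\theta+C/\lambda_{\min})C_1\le c_1/2$, and fix $\lambda\ge\lambda_{\min}$. Substituting (20) into (19) gives $\langle V+\Delta\rangle\le C_2\langle\nu+\eta\rangle$, with $C_2\ge1$ independent of $t$.

Call block $\tau$ *informative* if $\nu_\tau>(V_\tau+\Delta_\tau)/(2C_2)$. Let $\nu'_\tau=\nu_\tau$ for informative blocks and $\nu'_\tau=0$ otherwise. The other values of $\nu_\tau$ can be absorbed into the left side. Since $\omega_t=1$, we obtain

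$$\Delta_t\le2C_2\sum_{\tau\ge0}\theta^{|t-\tau|}(\nu'_\tau+\eta_\tau). \tag{21}$$

*Step 3: Counting informative blocks.* Let $\delta>0$ with $\delta\ge4\bar w$, and consider the blocks with $\delta<\nu'_\tau\le2\delta$. For each of them, both $m_\tau$ and $\Delta_\tau$ are at most $4C_2\delta$.

Let $z_\tau$ be a window of block $\tau$ at which the misfit $m_\tau^+$ is attained. It lies within $4C_2\delta$ of $K_r$. Put $G_\tau=g_\tau-f$ and $\beta_\tau=m_\tau+\bar w$. Then $|G_\tau|\le\beta_\tau$ at all windows before block $\tau$, while

$$|G_\tau(z_\tau)|\ge m_\tau+\delta-\bar w\ge\beta_\tau+\delta/2.$$

Lemma 2, with $B=\max(4C_2+1,2+2b)$, bounds the number of these blocks by

$$C\log(2+1/\delta)\,\mathcal N(K_r,\delta^{1/s}). \tag{22}$$

*Step 4: Counting errors.* Put $\varepsilon_1=(1-\theta)\varepsilon/(24C_2)$. Take the constant in the theorem so large that $\bar w+\sigma^{N(k_0)}\le\varepsilon_1/4$. Call block $\tau$ *exceptional* if $\nu'_\tau>\varepsilon_1$, or $\tau M<k_0$, or $\rho^{\tau M}>\varepsilon_1$.

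Every other block has $\nu'_\tau+\eta_\tau\le3\varepsilon_1$, so together these blocks contribute at most $\varepsilon/2$ to (21). Since $\nu'_\tau+\eta_\tau$ is bounded, $\Delta_t>\varepsilon$ is possible only within distance $C\log(2/\varepsilon)$ of an exceptional block.

Sum (22) over the $O(\log(2/\varepsilon))$ values $\delta=2^i\varepsilon_1\le2+2b$, $i\ge0$, and use $\mathcal N(K_r,\varepsilon_1^{1/s})\le C\mathcal N(K_r,\varepsilon^{1/s})$. This shows that at most $C\log^2(2/\varepsilon)\,\mathcal N(K_r,\varepsilon^{1/s})$ blocks have $\nu'_\tau>\varepsilon_1$. The remaining exceptional blocks lie in an initial segment that ends before $k_0/M+C\log(2/\varepsilon)$. This proves (12).

For assertion 1), apply (12) with $\varepsilon=C(\bar w+\sigma^N)$ if this number is at most one, and use $|e|\le2$ otherwise.

For assertion 2), fix $\alpha>0$. Since $N(k)/\log k\to\infty$, the condition for (12) holds with some $k_0=O(\varepsilon^{-\alpha})$. Hence $\#\{k:|e(k)|>\varepsilon\}=O(\varepsilon^{-D/s-\alpha})$. Summing over dyadic $\varepsilon$ gives $\sum_k|e(k)|^p<\infty$ for $p>D/s+\alpha$. ∎

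### E. Proof of Theorem 3

*The assumptions.* The function $F$ is $\frac18$-Lipschitz, so (13) determines $y(k+1)$ uniquely. The implicit function theorem gives Assumption 1, and $|y|\le9/16$ gives Assumption 2. The identity $u(k)=2[y(k+1)-F(Z(k))]$ gives Assumptions 3a), 3b) and 4, with $\pi(r)=2[r(1)-F(R(0))]$ and $\rho=\sigma=1/2$. The admissible input

$$u(k)=2[r(k+1)-F(r(k+1),y(k),\dots,y(k-L+2))]$$

makes $y(k+1)=r(k+1)$, which gives Assumption 3c).

*One round of perturbations.* Fix a smooth function $\chi$ that is supported in $\{|Z|<1/2\}$ and equals one on $\{|Z|\le1/4\}$. Put $\kappa_0=1/(8L\|\chi\|_{C^s})$, where the norm is the largest supremum of a partial derivative of order at most $s$.

A round starts from a function $F$, a time $T$, and numbers $h\le1$ and $\kappa\le\kappa_0$. Put $a=\kappa h^s$. Let $k_1<k_2<\cdots$ be the $h$-new times that are at least $T$. The open balls $B_i$ of radius $h/2$ about the points $R(k_i)$ are disjoint. For $i=1,2,\dots$ in turn, run the closed loop with the current $F$ and proceed as follows.

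- If $Z(j)\in B_i$ for some $j<k_i$, mark $j$. Since $k_i$ is $h$-new, $|Z(j)-R(j)|>h/2\ge a/3$.
- Otherwise, if $|Z(k_i)-R(k_i)|\ge a/3$, mark $k_i$.
- Otherwise, add $a\chi((Z-R(k_i))/h)$ to $F$ and mark $k_i$.

In the third case, the windows $Z(j)$ with $j<k_i$ are unchanged, and so is $u(k_i)$. Let $Z,Z'$ be the old and new windows at time $k_i$. They differ only in their first entries $y,y'$. Suppose that $|Z'-R(k_i)|<a/3$. Then the added term equals $a$ at $Z'$, so with the old $F$,

$$y'-y=F(Z')-F(Z)+a.$$

This gives $|y'-y|\ge8a/9$, which contradicts $|y'-y|<2a/3$.

Thus every marked time $j$ has $|Z(j)-R(j)|\ge a/3$, and later modifications preserve this. A time is marked at most twice, because the balls are disjoint. Each error belongs to at most $L$ windows, and fewer than $L$ of the errors involved have negative time index. After the round, therefore,

$$\#\{k\ge0:|e(k)|\ge\kappa h^s/3\}\ge\frac{P(h)-T}{2L}-L. \tag{23}$$

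The round leaves $Z(j)$ unchanged for $j<T$. It changes $F$ by at most $\kappa\|\chi\|_{C^s}$ in the $C^s$ norm, because the added terms have disjoint supports.

*Conclusion.* One round with $F=0$, $T=0$ and $\kappa=\kappa_0$ proves assertion 1).

For assertion 2), assume $D_*>0$ and take positive numbers $p_q$ increasing strictly to $D_*/s$. Starting from $F=0$, perform rounds $q=1,2,\dots$ with $\kappa=2^{-q}\kappa_0$ and with $T$ larger than all times marked earlier. By (23) and the definition of $D_*$, we can choose $h$ in round $q$ so that the errors in its marked windows contribute at least $q$ to $\sum_k|e(k)|^{p_q}$.

The functions converge in $C^s$ to a function that defines a system in $\mathcal P$. The closed loop of this system contains all the marked windows. Since $|e|\le1$, it follows that $\sum_k|e(k)|^p=\infty$ for every $0<p<D_*/s$. ∎
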